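# Delayed Online Learning without Clairvoyance or Preemption

Claude

*Autonomous unpublished manuscript*

## Abstract

In capacity-constrained online learning, the learner receives the delayed feedback of a round only if it keeps that round in one of $C$ slots until the feedback arrives. Existing near-optimal algorithms with small capacity either have extra information about the delays or evict tracked rounds. With neither ability, the best known regret at polylogarithmic capacity is roughly $T^{2/3}$, even when the total delay $D$ is linear in the horizon $T$.

We show that neither ability is needed. For $K$-armed bandits and $C\ge\ln T$, a simple backoff rule has regret $O(\sqrt{TK+DK\log T/C+D\log K})$. This matches the bound of the known clairvoyant algorithm and uses no prior information about the delays. With full information and a fixed number of actions, the required capacity is exponentially smaller: $O((\log\log T)^2)$ slots suffice for regret $\tilde O(\sqrt{T+D})$, and $\Omega(\log\log T)$ slots are necessary.

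## 1 Introduction

*Online learning with delayed feedback* models decisions whose outcomes become known only later, such as medical treatments or product recommendations. Its minimax regret is well understood [WO02, ZS20]. The classical model assumes that the learner can wait for any number of outcomes at once.

Ryabchenko, Attias and Roy [RAR25] removed this assumption by giving the learner a fixed number of tracking slots. They obtained near-optimal regret with logarithmically many slots, provided that the learner has one of two abilities. A *clairvoyant* learner sees the delay of a round before deciding whether to track it. A *preemptive* learner can abandon a round and reuse its slot.

However, both abilities may be unavailable. A follow-up study may have to be completed once it is started, and its duration may be unknown. A few slow rounds can then block every slot for most of the horizon. For this case, [RAR25] prove polynomially worse regret bounds and no matching lower bound. This leaves open whether clairvoyance or preemption is needed to learn at the optimal rate with few slots.

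We settle this question. We also show that, for prediction with a fixed number of experts, the number of slots required is polynomial in $\log\log T$.

### 1.1 Summary of our results

**Problem setup:** An oblivious adversary fixes losses $\ell_t\in[0,1]^K$ and integer delays $d_t\ge0$ for $t=1,\dots,T$, where $K,T\ge2$ and $\sum_t d_t\le D$. In round $t$, the learner plays an action $A_t$. It may then *track* round $t$ if one of its $C$ slots is free.

A tracked round occupies its slot until the end of round $t+d_t$. At that point the learner sees $\ell_t(A_t)$ (*bandit feedback*) or $\ell_t$ (*full information*). It learns nothing about untracked rounds, does not see delays in advance, and cannot free a slot early. Its regret is $\mathbb E\sum_t\ell_t(A_t)-\min_a\sum_t\ell_t(a)$.

For known $T$ and $D$, the previous bandit bound in this model is [RAR25]
$$O\Big(\big(T(T+D)K/C\big)^{1/3}+\sqrt{TK+D\log K}\Big),$$
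and the full-information bound has a similar cube-root term. When $D=T$, these bounds reach $\sqrt T$ only with about $\sqrt T$ slots. Our results are as follows.

- **Logarithmic capacity:** For $C\ge\ln T$, we obtain regret $O(\sqrt{TK+DK\log T/C+D\log K})$ with bandit feedback and $O(\sqrt{(T+D)\log K})$ with full information, without knowing $D$ (Corollary 2.4). Even clairvoyant and preemptive learners face lower bounds of $\Omega(\sqrt{TK+DK/C+D\log K})$ and $\Omega(\sqrt{(T+D)\log K})$ [RAR25]. For $D=T$ and fixed $K$, two slots already improve $T^{2/3}$ to $T^{3/5}$.

- **Doubly logarithmic capacity:** Our main theorem concerns full information and known $D$. With $O(\log K\cdot(\log\log T)^2)$ slots, we obtain regret $\sqrt{T+D}\,\log K\cdot\operatorname{polylog}T$ (Theorems 3.1 and 4.1).

- **Lower bound:** For $T\le D\le T^2/(C+1)^2$, every learner has regret $\Omega\big(\frac{\sqrt D}{C}(T/\sqrt D)^{3^{-C}}\big)$ (Theorem A.1). Hence no constant capacity suffices: regret $\tilde O(\sqrt T)$ for $D=T$ requires $\Omega(\log\log T)$ slots.

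The exponent of the logarithm in the second result is large, and we have not optimized it. That result identifies the asymptotic capacity threshold and is not meant as a practical algorithm.

### 1.2 Our approaches and contributions

A learner that tracks rounds at a fixed rate faces a dilemma. A low rate gives few observations, while a high rate lets a short burst of slow rounds fill every slot. Our first algorithm, **Occupancy Backoff (OB)**, divides the rate by a fixed factor for each occupied slot. The occupancy then behaves like Morris's approximate counter [Mor78] for the number of rounds whose feedback is outstanding. This bounds both the variance of the importance weights and the probability of running out of slots.

OB effectively reserves a slot for each of logarithmically many sampling rates. Our second algorithm, **Probe, Bet and Relax (PBR)**, uses each rate only on a sparse random family of time windows, so that few rates are active together. Such sparse observations estimate the cumulative loss accurately only if few windows contain a strong trend. If many windows do, the learner can bet on the trends that it sees and accumulate *negative* regret. These winnings pay for a restart with a coarser accuracy target, and the targets grow doubly exponentially.

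Two difficulties remain. First, the adversary can hide a trend in the rounds when a fast sampler is blocked. We therefore assign each round to a sampler that is free while the next faster one is blocked. Binary search finds such a sampler by consulting only $O(\log\log T)$ rates. Second, the sampling occasionally fails altogether. We limit the damage with coarser monitors that run in the background.

### 1.3 Further related work

**Capacity constraints.** The model of [RAR25] has been extended to convex losses [RAR26, XYS26]. The results of [RAR26] are stated for clairvoyant and semi-clairvoyant learners, and carry over to non-clairvoyant ones that know suitable delay statistics. A recent preprint [One26] studies a single slot with signals about durations. Our contribution concerns $C\ge2$, and we make no priority claim for $C=1$.

**Techniques from online learning.** Importance-weighted subsampling and the testing argument in our lower bound follow label-efficient prediction [CLS05]. Our bets use the Prod update [CMS07] with a tiny initial stake, as in prediction with negligible loss against a default [EKMW08, KP11]. Dyadic windows are standard in strongly adaptive learning [DGS15], and randomly scheduled tests at several scales appear in non-stationary learning [AGO19, WL21].

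**Techniques from estimation.** Our estimator combines randomized telescoping sums [RG15] with soft thresholding [DJ94].

## 2 Logarithmic capacity

A round $s$ is *pending* at round $t$ if $s<t\le s+d_s$, whether or not it was tracked. Let $b_t$ be the number of such rounds, so that $\sum_t b_t\le D$.

OB has parameters $p\in(0,1]$ and $\gamma>1$. Let $n_t$ be the number of occupied slots at the start of round $t$, and let $v_t=\gamma^{n_t}/p$.

- If $n_t<C$, track round $t$ with probability $1/v_t$. Set $\omega_t=v_t$ if the round is tracked, and $\omega_t=0$ otherwise.
- Choose actions by running Delayed FTRL (Lemma 2.3) on the losses $\omega_t\ell_t$. Untracked rounds have loss zero and need no feedback.
- Let $\hat b_t$ be the sum of $\omega_s$ over the rounds $s$ that occupy a slot at the start of round $t$. With bandit feedback, use the learning rates $\alpha_t=(\sum_{s\le t}v_s)^{-1/2}$ and $\beta_t=\big(\ln K/(1+\sum_{s\le t}\hat b_s)\big)^{1/2}$. With full information, use $\beta_t=\big(\ln K/\sum_{s\le t}(v_s+\hat b_s)\big)^{1/2}$.

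**Theorem 2.1.** *Let $U=T/p+(\gamma-1)D$ and $B=\min\{T,\,(\gamma-1)pD/(\gamma^C-1)\}$. The regret of OB is at most $4\sqrt{KU}+3\sqrt{(1+D)\ln K}+B$ with bandit feedback, and at most $3\sqrt{(U+D)\ln K}+B$ with full information.*

We first bound the occupancy.

**Lemma 2.2.** *For every round $t$, we have $\mathbb E\gamma^{n_t}\le1+(\gamma-1)p\,b_t$.*

*Proof.* Let $s_1<\dots<s_{b_t}$ be the rounds pending at $t$. Let $N_i$ count the tracked rounds among the first $i$ of them, so that $N_0=0$ and $N_{b_t}=n_t$. These $N_i$ rounds still occupy slots at round $s_{i+1}$. Given the past, that round is therefore tracked with probability at most $p\gamma^{-N_i}$. Hence $\mathbb E\gamma^{N_{i+1}}\le\mathbb E\gamma^{N_i}+(\gamma-1)p$. ∎

We use the following known guarantee, which extends that of [ZS20].

**Lemma 2.3** ([RAR25, Section 2]). *Fix delays, loss vectors in $[0,\omega_t]^K$, and non-increasing positive learning rates. Let $\hat b_t=\sum_{s\text{ pending at }t}\omega_s$. With bandit feedback, the regret of Delayed FTRL is at most*
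$$\sum_t\big(\sqrt K\alpha_t\omega_t^2+\beta_t\omega_t\hat b_t\big)+\frac{2\sqrt K}{\alpha_T}+\frac{\ln K}{\beta_T}.$$
*With full information, it is at most $\sum_t\beta_t(\omega_t^2+\omega_t\hat b_t)+\ln K/\beta_T$. The action distribution in round $t$ depends only on the current rates and the sum of the loss estimates received so far.*

*Proof of Theorem 2.1.* The weights and rates depend only on the delays and the tracking coins. We may thus condition on those coins, apply Lemma 2.3, and take expectations.

The quantities $A_t,v_t,\hat b_t,\alpha_t,\beta_t$ are determined before the tracking coin of round $t$ is tossed. Given this past, $\omega_t$ has mean $\mathbf 1[n_t<C]$ and second moment at most $v_t$. Using $\sum_t a_t/\sqrt{a_1+\dots+a_t}\le2\sqrt{\sum_t a_t}$, the regret on the weighted losses is at most
$$4\,\mathbb E\sqrt{K\textstyle\sum_t v_t}+3\,\mathbb E\sqrt{(1+\textstyle\sum_t\hat b_t)\ln K}
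\quad\text{and}\quad
3\,\mathbb E\sqrt{\textstyle\sum_t(v_t+\hat b_t)\ln K}$$
in the two feedback models, respectively. Lemma 2.2 gives $\mathbb E\sum_t v_t\le U$, and $\mathbb E\omega_s\le1$ gives $\mathbb E\sum_t\hat b_t\le D$. Jensen's inequality now yields the square-root terms.

The true regret exceeds the weighted regret by at most $\sum_t\Pr(n_t=C)$. By Lemma 2.2 and Markov's inequality for $\gamma^{n_t}-1$, this sum is at most $B$. ∎

**Corollary 2.4.**

1. *If $C\ge\ln T$, then OB with $p=1$ and $\gamma=T^{1/C}$ has regret $O(\sqrt{TK+DK\log T/C+D\log K})$ with bandit feedback and $O(\sqrt{(T+D)\log K})$ with full information.*
2. *For fixed $K$, any $C\ge1$ and known $D\in[T,T^2)$, OB can be tuned to have regret $O\big(\sqrt D\,(T/\sqrt D)^{1/(2C+1)}\big)$.*

*Proof.* In the first case, $\gamma-1\le2\ln T/C$ and $B\le\min\{T,U/(T-1)\}\le\sqrt{2U}$. In the second, take $\gamma=(T^2/D)^{1/(2C+1)}$ and $p=T/(\gamma D)$. Then $U\le2\gamma D$ and $B\le pD\gamma^{1-C}=\sqrt{\gamma D}$. ∎

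## 3 Doubly logarithmic capacity

In this section there are two actions, feedback is full information, and $T$ and $D$ are known.

**Theorem 3.1.** *PBR uses $O((\log\log T)^2)$ slots and has regret $\sqrt{T+D}\cdot\operatorname{polylog}T$.*

By appending rounds with zero loss and delay, we may assume that $T$ is a power of two. Set
$$W=\sqrt{T+D},\qquad L=\log_2T,\qquad\lambda=30L,\qquad g_t=\ell_t(2)-\ell_t(1).$$
A *position* $x_t\in[-1,1]$ means playing action 1 with probability $(1+x_t)/2$. For an interval $I$, define
$$\mathrm{Reg}_I(x)=\max_{s=\pm1}\sum_{t\in I}(s-x_t)g_t .$$
This quantity is subadditive over intervals, and the learner's regret is $\frac12\mathbb E\,\mathrm{Reg}_{[1,T]}(x)$.

We use Freedman's inequality [Fre75] in the following form. Suppose that a martingale starts at zero and has increments of absolute value at most $b$. The probability that it ever reaches absolute value $z$ while its predictable quadratic variation is at most $v$ is at most $2\exp(-z^2/(2v+2bz/3))$.

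### 3.1 Subroutine: scanners

A *scanner* receives an input $u_t\in[-1,1]$ at the start of each round. We write $r_t=u_tg_t$, and $r(I)=\sum_{t\in I}r_t$ for a set $I$ of rounds. The scanner returns a *stake* $y_t$, which earns $y_tr_t$. It may raise an *alarm* once.

There are two kinds of scanners. A *guard* certifies, until its alarm, that no interval has large $r(I)$. A *meter* maintains, until its alarm, an estimate $\hat S_t$ of $S_t=r([1,t])$.

A scanner has an integer parameter $\Lambda\ge\lambda^4$ with $W\Lambda^{100}<T$. Let $\theta$ be the power of two in $[W\Lambda^{57},2W\Lambda^{57})$, so that $2\le\theta\le T\le\theta^2$. Set
$$f=\Lambda^{-2},\qquad c=200,\qquad N=\begin{cases}\Lambda^{48}&\text{for a guard,}\\ \Lambda^{54}&\text{for a meter.}\end{cases}$$
Steps 1–4 below define a virtual process. Step 5 selects the small part of it that is executed.

1. **Define probes.** A *window of scale $j\ge0$* is a dyadic subinterval of $[1,T]$ of length $2^j\theta$. There are at most $L$ scales and at most $T$ windows. Let $p_j=\min\{1,2^j/\theta\}$. For $j\ge1$, draw independent *marks* $Z_{j,t}\sim\mathrm{Bernoulli}(p_j)$.

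   Each window of scale $j\ge1$ has a *probe*, which is initially free. If the probe is free in a round $t$ of its window and $Z_{j,t}=1$, it tracks $t$ and is busy in rounds $t+1,\dots,t+d_t$. Let $F_j(t)$ indicate that the probe of the scale-$j$ window containing $t$ is free at $t$. Set $F_0(t)=1$.

2. **Form cells.** For a window $I$ of scale $h$, we define the following subsets of $I$, each with a *source* scale.

   - For $j<h$, let $P_j=\{t:F_j(t)=1,\ F_{j+1}(t)=0\}$, with source $j$. Let $Q_j=\{t:F_j(t)=0,\ F_{j+1}(t)=1\}$, with source $j+1$.
   - Let $P_h=\{t:F_h(t)=1\}$, with source $h$, and let $Q_h=\emptyset$.
   - For $i\le h$, let $G_i$, with source $i$, contain the rounds $t$ at which the following binary search returns $i$. Start with $(a,b)=(0,h+1)$. While $b>a+1$, let $m=\lfloor(a+b)/2\rfloor$, and set $a=m$ if $F_m(t)=1$ and $b=m$ otherwise. Return $a$.

   The sets $G_i$ partition $I$, and $G_i\subseteq P_i$. Membership in $G_i$ depends only on the at most $\lceil\log_2L\rceil$ scales on the unique search path to $i$. These include $i$ if $i\ge1$.

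   Split each set with source $i$ in two, according to the parity of the index of the scale-$i$ window containing the round. The resulting sets are the *cells* of $I$. There are at most $6L$ of them.

   A *sample* of a cell $v$ with source $i\ge1$ is a round $t\in v$ with $Z_{i,t}=1$. The scale-$i$ probe tracks this round. Its *value* is $r_t/p_i$, which is at most $\theta/2$ in absolute value. Let $\hat r(v)$ be the total value of the samples whose feedback arrives by the end of $I$. For source $0$, let $\hat r(v)=0$. Extend $\hat r$ additively to $P_j$ and $Q_j$.

3. **Place bets.** Each cell with source at least 1 has a *bet* of sign $+1$. In a meter, it also has a bet of sign $-1$. A bet of sign $s$ starts with wealth $1/(\lambda T)$. In each round of its cell, it stakes $s\cdot\text{wealth}/\theta$. When a sample of value $z$ returns, the wealth is multiplied by $1+sz/\theta$.

   If the wealth reaches $\theta$ by the end of the window, the bet *wins* and stops. A window is *loud* if one of its bets wins, and *quiet* otherwise. Windows of scale 0 are always quiet.

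4. **Compute increments (meters only).** Let $e(z)=\operatorname{sign}(z)\max\{|z|-8\lambda\theta,0\}$. For a window $I$ of scale $h$ and $j\le h$, let $E_j(I)=e(\hat r(P_j)-\hat r(Q_j))$. If $h\ge1$ and $I$ has halves $I'$ and $I''$, define for each $j<h$ the *increment*
$$\Delta(I,j)=E_j(I)+\mathbf 1[j=h-1]\,E_h(I)-E_j(I')-E_j(I'').$$
   It depends only on the probes of scales $j$ and $j+1$ within $I$.

5. **Admit tasks.** Bets and increments are called *tasks*. Each window has at most $13L$ tasks. The *span* of a task consists of its window $I$ and the next $|I|$ rounds. Select each task independently with probability $f$. A selected task is *admitted* if the first round of its window lies in the spans of at most $c$ selected tasks.

   An admitted task runs, throughout its window, the probes of the scales on which it depends. No other probe is run. If a scale-$j$ probe tracks a round $t$ whose feedback has not arrived by the end of round $t+2^j\theta$, the scanner *halts* and does nothing further.

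6. **Produce outputs.** The stake $y_t$ is $1/c$ times the total stake of the admitted bets. The alarm is raised at the end of the first round $t$ such that at least $Nf/2$ admitted bets have won in windows ending by $t$. A meter sets $\hat S_t$ to $1/f$ times the sum of the admitted increments of windows ending by $t$.

We first bound the number of slots.

**Observation 3.2.** *A scanner uses $O(\log\log T)$ slots, and its tracking decisions depend only on its coins and the delays. Moreover, $|y_t|\le1$, and $y_t\ge0$ for a guard.*

*Proof.* Consider the admitted tasks whose spans contain a given round, and take one that starts last. All these spans contain its first round, so there are at most $c$ of them. Each task uses $O(\log L)$ scales. Until the scanner halts, a task holds slots only during its span. At each scale, only the probes of the current and the previous window can hold a slot. Finally, each bet stakes at most 1 in absolute value. ∎

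Next, we show that an alarm is backed by earnings.

**Lemma 3.3.** *Suppose that $u_t$ depends only on the selections, the marks of earlier rounds, and randomness independent of the scanner. Then*
$$\mathbb E\sum_t y_tr_t\ \ge\ \frac{Nf\theta}{2c}\Pr(\text{alarm})-1 .$$

*Proof.* Consider an admitted bet with source $i$. Whenever it stakes, all its earlier samples have returned. For the current scale-$i$ window, this holds because the probe is free. For earlier windows, it follows from the parity split and the halting rule.

Consequently, $\sum_t\text{stake}_t\cdot r_tZ_{i,t}/p_i$ equals the final wealth minus the initial wealth, where the final wealth accounts for every sample on which the bet staked. The mark $Z_{i,t}$ is independent of $\text{stake}_t\cdot r_t$. This sum therefore has the same expectation as the bet's true earnings.

Wealth is always positive, and the initial wealths total at most 1. If the alarm is raised, at least $Nf/2$ bets have final wealth at least $\theta$. Summing over the bets and dividing by $c$ proves the lemma. ∎

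The next lemma is a concentration bound for the virtual process. Its proof is in Appendix B.

**Lemma 3.4.** *Fix the input sequence. With probability at least $1-L\Lambda^{-114}-T^{-30}$ over the marks, the scanner does not halt for any selection of tasks, and every cell $v$ satisfies:*

1. *$|\hat r(v)-r(v)|\le(\lambda+1)\theta$;*
2. *if $v$ has a bet of sign $s$ that does not win, then $s\,\hat r(v)\le2\lambda\theta$.*

We can now prove the main guarantee of a scanner. If there is no alarm, all rounds count as preceding the alarm.

**Lemma 3.5.** *Fix the input sequence. With probability at least $1-\Lambda^{-113}$, the following holds for every round $t$ that precedes the round of the alarm.*

- *For a guard, $r(I)\le W\Lambda^{106}$ for every interval $I\subseteq[1,t]$.*
- *For a meter, $|\hat S_t-S_t|\le W\Lambda^{86}$ and $\sum_{s\le t}|\hat S_s-\hat S_{s-1}|\le W\Lambda^{114}$.*

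*Proof.* Condition on marks that satisfy Lemma 3.4. This fixes the virtual process, while the selections remain independent. Order the tasks by the ends of their windows, breaking ties in a fixed way. Call the first $N$ winning bets and the first $\lambda N$ nonzero increments *critical*, taking all of them if there are fewer.

*Critical tasks.* A round lies in at most $26L^2\le\lambda^2$ spans. A given task is therefore selected but not admitted with probability at most $(\lambda^2f)^c\le\Lambda^{-200}$. There are at most $\Lambda^{55}$ critical tasks. Except with probability $\Lambda^{-145}$, every selected critical task is admitted.

If there are $N$ critical bets, a Chernoff bound shows that at least $Nf/2$ of them are selected, except with probability $e^{-Nf/8}$. Assume both events. Then, for every $t$ preceding the alarm,
$$\text{fewer than $N$ windows ending by $t$ are loud.}\tag{1}$$

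*Guards.* A quiet window $I$ is partitioned by the at most $2L$ cells that come from the sets $G_i$. By Lemma 3.4, each of them has $r(v)\le4\lambda\theta$. Hence $r(I)\le\lambda^2\theta$.

Any interval in $[1,t]$ is a disjoint union of at most $2L$ windows and fewer than $2\theta$ other rounds. Repeatedly replace a loud window by its halves. By (1), this ends with at most $2L+N$ windows, all quiet. The sum of $r$ over the interval is thus at most
$$(2L+N)\lambda^2\theta+2\theta\le2N\lambda^2\theta\le W\Lambda^{106}.$$

*Meters: the virtual increments.* For a window $I$ of scale $h$, let $Y_j(I)=r(P_j)-r(Q_j)$. Thus
$$Y_j(I)=\sum_{t\in I}r_t\big(F_j(t)-F_{j+1}(t)\big)\quad(j<h),\qquad Y_h(I)=\sum_{t\in I}r_tF_h(t).$$
Since $F_0=1$, we have $\sum_jY_j(I)=r(I)$. Each $Y_j(I)$ involves at most four cells, so Lemma 3.4 gives
$$|E_j(I)-Y_j(I)|\le13\lambda\theta,\qquad\text{and}\qquad E_j(I)=0\ \text{ if $I$ is quiet}.\tag{2}$$

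Replacing every $E$ by the corresponding $Y$ in the definition of $\Delta(I,j)$ gives zero. Hence $|\Delta(I,j)|\le52\lambda\theta$. Moreover, $\Delta(I,j)\ne0$ only if $I$ or one of its halves is loud. By (1), at most $2NL\le\lambda N$ nonzero increments belong to windows ending by $t$. All of them are therefore critical.

Let $\Psi(I)=\sum_jE_j(I)$. This is zero at scale 0, and $|\Psi(I)-r(I)|\le\lambda^2\theta$ by (2). We also have
$$\sum_j\Delta(I,j)=\Psi(I)-\Psi(I')-\Psi(I'').$$
The sum of all increments of windows ending by $t$ thus telescopes to the sum of $\Psi$ over the maximal such windows. There are at most $L$ of these, and they cover all but fewer than $\theta$ rounds of $[1,t]$. So this sum is within $\lambda^3\theta$ of $S_t$.

*Meters: the sampling error.* For a critical increment $\Delta$, let $\chi$ indicate that it is selected. The terms $(\chi/f-1)\Delta$ are independent and centered. Each has absolute value at most $52\lambda\theta/f$, and their total variance is at most $\lambda N(52\lambda\theta)^2/f$. By Freedman's inequality and $Nf\ge1$, all their partial sums have absolute value at most $104\lambda^2\theta\sqrt{N/f}$, except with probability $2e^{-\lambda}$. It follows that
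$$|\hat S_t-S_t|\le\lambda^3\theta+104\lambda^2\theta\Lambda^{28}\le W\Lambda^{86}.$$
The total variation of $\hat S$ up to round $t$ is at most $\lambda N\cdot52\lambda\theta/f\le W\Lambda^{114}$.

Since $T>\Lambda^{100}$ and $\Lambda\ge\lambda^4$, the failure probabilities sum to at most $\Lambda^{-113}$. ∎

### 3.2 Algorithm: PBR

Define
$$\Lambda_1=\lambda^4,\quad\Lambda_{k+1}=\lfloor\Lambda_k^{1.01}\rfloor,\quad\rho_k=W\Lambda_k^{100},\quad V_k=W\Lambda_k^{106},\quad\eta_k=\Lambda_k^{-6}.$$
Let $k^*$ be the first index with $\rho_{k^*}\ge T$. Since $\Lambda_{k+1}\ge\Lambda_k^{1.005}$, we have $k^*=O(\log\log T)$ and $k^*\le3\lambda$. If $k^*=1$, Theorem 3.1 is trivial, so assume $k^*>1$.

For each *rank* $k<k^*$, PBR runs two guards and one meter with parameter $\Lambda_k$. These $M=3(k^*-1)$ scanners run from round 1 and have separate slots and independent coins. PBR maintains a *base position* $q_t$ and a *phase*, which is initially 1.

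1. **Measure.** At the beginning of phase $k<k^*$, use the estimate of the rank-$k$ meter to set
$$q_t=(1-\eta_k)\operatorname{clip}(\hat S_{t-1}/\rho_k),$$
   where clip truncates to $[-1,1]$. This meter receives input 1 during this step and input 0 in all other rounds.

2. **Commit.** Once $|\hat S_t|\ge2V_k$, stop measuring and keep the base position at $\operatorname{sign}(\hat S_t)$ for the rest of the phase.

3. **Guard.** In every round, the two guards of each rank receive the inputs $(1-q_t)/2$ and $(-1-q_t)/2$.

4. **Relax.** If a scanner whose rank $k'$ is at least the current phase raises its alarm, begin phase $k'+1$ in the next round. If there are several, take the largest $k'$. In phase $k^*$, set $q_t=0$.

5. **Play.** Use the position
$$x_t=q_t+\frac1M\Big(\sum_{\text{guards}}y_tu_t+\sum_{\text{meters}}\eta_k\,y_tu_t\Big),$$
   where $y_t$, $u_t$ and $k$ are the stake, input and rank of the respective scanner.

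Adding any one of the $M$ summands to $q_t$ gives a number in $[-1,1]$, so $x_t\in[-1,1]$. By Observation 3.2, PBR uses $O((\log\log T)^2)$ slots.

We say that a scanner *fails* if its conclusion in Lemma 3.5 is violated. For a meter, we consider only the rounds of its measuring step.

**Claim 3.6.** *A scanner of rank $k$ fails with probability at most $\Lambda_k^{-113}$.*

*Proof.* Condition on the coins of all other scanners. A guard influences the base positions only through its alarm. Up to that alarm, its input equals the fixed sequence that it would receive if its alarm were ignored.

Before its own phase, a meter has input zero, raises no alarm, and has no influence. The start of its phase is therefore fixed by the conditioning. Until measuring ends, its input equals the fixed sequence that is 0 before this start and 1 from then on. Lemma 3.5 applies in both cases. ∎

**Lemma 3.7.** *If phase $k$ occupies the interval $I$ and no scanner of rank $k$ fails, then $\mathrm{Reg}_I(q)\le8\rho_k$.*

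*Proof.* For $k=k^*$, the regret is at most $T\le\rho_k$. Let $k<k^*$ and omit the subscript $k$. Discard the last round of the phase, at a cost of at most 2. All remaining rounds precede every alarm of rank $k$. Number them from 1, and let $t$ be the last one in the measuring step.

Put $\varepsilon=W\Lambda^{86}$ and $H=W\Lambda^{114}$, so that $\varepsilon H=\rho^2$. Let $z_s=\operatorname{clip}(\hat S_{s-1}/\rho)$. The meter has error at most $\varepsilon$, and $z$ has total variation at most $H/\rho$. Summation by parts gives
$$\sum_{s\le t}z_sg_s\ge\sum_{s\le t}z_s(\hat S_s-\hat S_{s-1})-\varepsilon-\frac{\varepsilon H}{\rho}.$$

Let $\Phi(0)=0$ and $\Phi'(w)=\operatorname{clip}(w/\rho)$. Then $\Phi'$ is $1/\rho$-Lipschitz and $\Phi(w)\ge|w|-\rho/2$. Since $|\hat S_s-\hat S_{s-1}|\le2\varepsilon+1\le3\varepsilon$, we obtain
$$\sum_{s\le t}z_s(\hat S_s-\hat S_{s-1})\ge\Phi(\hat S_t)-\frac{3\varepsilon H}{2\rho}\ge|S_t|-\varepsilon-2\rho .$$
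Together, these bounds show that $\sum_{s\le t}z_sg_s\ge|S_t|-4\rho$.

Because $|\hat S_{t-1}|<2V$, we have $|S_t|\le3V$. The regret of $q=(1-\eta)z$ through round $t$ is therefore at most $4\rho+3\eta V=7\rho$.

Suppose that PBR now commits to a sign $\sigma$. Its regret against $\sigma$ no longer changes. Since $\sigma S_t\ge2V-\varepsilon\ge V$, its regret against $-\sigma$ at round $t$ is at most $7\rho-2V$. The guard with input $(-\sigma-q)/2$ ensures that this grows by at most $2V$. Restoring the discarded round proves the lemma. ∎

*Proof of Theorem 3.1.* Let $\kappa$ be the largest rank of a failed scanner, with $\kappa=0$ if none fails.

If $\kappa\ge1$, the phases up to $\kappa$ form a prefix of the horizon. No alarm of rank $\kappa+1$ occurs before the last round of this prefix. The guards of that rank do not fail, so the regret of $q$ on the prefix is at most $2V_{\kappa+1}+2\le3V_{\kappa+1}$. If $\kappa+1=k^*$, the same bound follows from $T\le V_{k^*}$.

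Lemma 3.7 applies to every later phase. Moreover, phase $k+1$ is entered only if a scanner of rank $k$ raises its alarm. Let $\pi_k$ be the probability of the latter event. By Claim 3.6 and $V_{k+1}\le W\Lambda_k^{108}$,
$$\mathbb E\,\mathrm{Reg}_{[1,T]}(q)\le8\rho_1+\sum_{k<k^*}\big(8\rho_{k+1}\pi_k+9\Lambda_k^{-113}V_{k+1}\big)\le8\rho_1+W+\sum_{k<k^*}8\rho_{k+1}\pi_k .$$

It remains to subtract the earnings. A guard of rank $k$ has $Nf\theta\ge W\Lambda_k^{103}$, and a meter of rank $k$ has $\eta_kNf\theta\ge W\Lambda_k^{103}$. Since $M\le9\lambda$ and $\rho_{k+1}\le W\Lambda_k^{101}$, Lemma 3.3 gives
$$\mathbb E\sum_t(x_t-q_t)g_t\ge\sum_{k<k^*}\frac{W\Lambda_k^{103}}{2cM}\,\pi_k-1\ge\sum_{k<k^*}8\rho_{k+1}\pi_k-1 .$$
Hence $\mathbb E\,\mathrm{Reg}_{[1,T]}(x)\le8\rho_1+W+1=O(W\log^{400}T)$. ∎

## 4 Extension to many actions

**Theorem 4.1.** *With full information, $K$ actions, and known $T$ and $D$, there is a learner that uses $O(\log K\cdot(\log\log T)^2)$ slots and has regret $\sqrt{T+D}\,\log K\cdot\operatorname{polylog}T$.*

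*Proof.* Place the actions at the leaves of a binary tree of depth $\lceil\log_2K\rceil$, duplicating actions if needed. Each internal node runs PBR to mix the distributions of its two children. The loss of a child is the expected loss of its distribution, which can be computed when $\ell_t$ arrives. The learner samples its action from the root's distribution.

All nodes in a layer use the same coins, and different layers use independent coins. By Observation 3.2, the nodes of a layer track the same rounds and can share their slots. Conditional on the coins of the layers below it, a node faces a fixed loss sequence. Theorem 3.1 thus bounds its expected regret against either child. Summing along the path to the best action proves the theorem. ∎

## 5 Conclusions

Logarithmic capacity gives near-optimal regret without clairvoyance, preemption, or prior knowledge of the delays. For a fixed number of actions with full information, the capacity needed for regret $\tilde O(\sqrt{T+D})$ lies between $\Omega(\log\log T)$ and $O((\log\log T)^2)$.

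We have not closed the gap between these two bounds. The extra factor comes from the binary search used by the guards. It also remains open whether a capacity polynomial in $\log\log T$ suffices with bandit feedback or with unknown $D$.

## A Lower bound

A learner with small regret must keep sampling even after some of its slots are blocked. We use this to block its slots one at a time.

**Theorem A.1.** *Let $T\le D\le T^2/(C+1)^2$. For every learner with $C$ slots, even one that has full information and knows $T$ and $D$, there is an instance with two actions and total delay at most $D$ on which its regret is*
$$\Omega\Big(\frac{\sqrt D}{C}\Big(\frac{T}{\sqrt D}\Big)^{3^{-C}}\Big).$$

*Proof.* Set
$$h=\lfloor D/T\rfloor,\qquad\tau=\Big\lfloor\frac{T}{(C+1)^2h}\Big\rfloor\ge1,\qquad A=\tau^{3^{-C}},\qquad\rho=h\sqrt{A\tau/128}.$$
Since $h\ge D/(2T)$ and $\tau\ge T^2/(2(C+1)^2D)$, the value $\rho$ is at least of the claimed order. Suppose for a contradiction that the regret is at most $\rho$ on every instance.

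*The instances.* Divide the first $(C+1)\tau h$ rounds into $C+1$ *stages*, each consisting of $\tau$ *blocks* of $h$ rounds. The remaining rounds have zero loss and delay.

The feedback of a round arrives at the end of its block, unless the block is a *trap*. In that case it arrives at the end of the last stage. With at most $C$ traps, the total delay is at most $(C+1)^2\tau h^2\le D$.

Name the actions $\pm1$. Each block $b$ has a sign $g_b$, and action $a$ has loss $(1-ag_b)/2$ throughout the block. Under the distribution $\mathbb P_0$, the signs are independent and uniform.

We construct one trap in each of the first $C$ stages. Let $\mathcal E_i$ be the event that the learner tracks a round in each of the first $i$ traps. We maintain
$$\pi_i:=\mathbb P_0(\mathcal E_i)\ge A^{-(3^i-1)/2},\tag{3}$$
which holds for $i=0$.

*The learner must keep sampling.* Suppose that $i\le C$ traps have been placed and (3) holds. Let $\varepsilon=4\rho/(h\tau\pi_i)$. Since $\pi_i^2\ge A/\tau$, we have $\varepsilon^2=A/(8\tau\pi_i^2)\le1/8$.

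For $s=\pm1$, let $\mathbb P_s$ differ from $\mathbb P_0$ only in that the signs in stage $i+1$ have mean $s\varepsilon$. The event $\mathcal E_i$ is determined before this stage, so $\mathbb P_s(\mathcal E_i)=\pi_i$.

Let $\bar a_b$ be the learner's average action in block $b$. It is independent of $g_b$. Comparing the learner with action $s$ gives
$$\rho\ge\frac{h\varepsilon}{2}\sum_b\mathbb E_s[1-s\bar a_b]\ge\frac{h\varepsilon\pi_i}{2}\sum_b\mathbb E_s[1-s\bar a_b\mid\mathcal E_i],$$
where $b$ ranges over the blocks of stage $i+1$.

Let $n$ be the expected number of blocks of this stage in which the learner tracks a round, under $\mathbb P_0(\cdot\mid\mathcal E_i)$. Consider the learner's view, including its coins. By the chain rule, the KL divergence from its law under $\mathbb P_0(\cdot\mid\mathcal E_i)$ to its law under $\mathbb P_s(\cdot\mid\mathcal E_i)$ is at most $-\frac n2\ln(1-\varepsilon^2)\le n\varepsilon^2$.

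By Pinsker's inequality, replacing $\mathbb E_s$ with $\mathbb E_0$ changes each conditional expectation above by at most $\varepsilon\sqrt{2n}$. Averaging over $s$ yields
$$\rho\ge\frac{h\varepsilon\pi_i\tau}{2}\big(1-\varepsilon\sqrt{2n}\big)=2\rho\big(1-\varepsilon\sqrt{2n}\big).$$
Therefore
$$n\ge\frac1{8\varepsilon^2}=\frac{\tau\pi_i^2}{A}.\tag{4}$$

*Placing the next trap.* Let $i<C$. By (4), some block of stage $i+1$ has the following property: with $\mathbb P_0$-probability at least $\pi_i^3/A$, the event $\mathcal E_i$ occurs and the learner tracks a round of that block. Make this block a trap. The learner is not clairvoyant, so its behavior is unchanged up to its first decision to track a round of the block. Hence $\pi_{i+1}\ge\pi_i^3/A$, which proves (3) for $i+1$.

For $i=C$, the event $\mathcal E_C$ leaves no slot free during the last stage. Thus $n=0$, contradicting (4). ∎

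**Corollary A.2.** *Regret $\sqrt T\operatorname{polylog}T$ on all instances with total delay at most $T$ requires $C\ge(1-o(1))\log_3\log T$.*

*Proof.* We may assume that $C\le\log T$. Theorem A.1 with $D=T$ then gives $T^{3^{-C}/2}\le\operatorname{polylog}T$. Hence $3^C=\Omega(\log T/\log\log T)$. ∎

## B Deferred proof from Section 3

*Proof of Lemma 3.4.* By Markov's inequality, except with probability $LD/\theta^2\le L\Lambda^{-114}$,
$$\sum_tZ_{j,t}d_t\le p_j\theta^2\qquad\text{for every scale }j\ge1.\tag{5}$$
Since $p_j\theta^2\le2^j\theta$, this event rules out halting. It also implies that $F_j(t)=0$ for at most $p_j\theta^2$ rounds.

Consider a cell $v$ with source $i$. Either $F_{i+1}=0$ throughout $v$, or $F_{i-1}=0$ throughout $v$, or its window has scale $i$. In the last case, $|v|\le\min\{2^i\theta,T\}\le p_i\theta^2$. Since $p_{i-1}\le p_i$ and $p_{i+1}\le2p_i$, the event (5) gives in all three cases
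$$|v|\le2p_i\theta^2.\tag{6}$$
For $i=0$, this shows that $|r(v)|\le2\theta$. As $\hat r(v)=0$ and the cell has no bet, both assertions hold.

Let $i\ge1$. Whether $t\in v$ is determined by the marks of earlier rounds. Hence
$$\sum_{t\in v}r_t\Big(\frac{Z_{i,t}}{p_i}-1\Big)\qquad\text{and}\qquad\sum_{t\in v}\Big(\frac{Z_{i,t}}{p_i}-1\Big)$$
are martingale sums whose increments have absolute value at most $\theta/2$. On the event (5), their predictable quadratic variations are at most $2\theta^2$, by (6).

By Freedman's inequality, the probability that (5) holds and a given one of these sums exceeds $\lambda\theta$ in absolute value is at most $2\exp(-\lambda^2/(4+\lambda/3))\le2e^{-\lambda}$. A union bound over all cells gives $24LTe^{-\lambda}\le T^{-30}$. Assume from now on that (5) and all these bounds hold.

At the end of the cell's window, at most one sample is outstanding, namely one held by the probe of the last scale-$i$ window. Its value is at most $\theta/2$ in absolute value. The first martingale bound therefore proves the first assertion.

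By the second martingale bound and (6), the squared values of the samples sum to at most
$$\frac{|v|+\lambda\theta}{p_i}\le2\theta^2+\frac{\lambda\theta^2}{2}\le\lambda\theta^2 .$$
Suppose that a bet of sign $s$ does not win. Its wealth at the end of the window is then below $\theta$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$\frac{s\,\hat r(v)}{\theta}-\lambda\le\ln(\lambda T\theta)\le\lambda .$$
This proves the second assertion. ∎
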